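# A Sard Theorem for Graphical Derivatives and Solution Paths of Smooth Generalized Equations with Metrically Subregular Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\Gamma:=\{x\in\mathbb R^n\mid q(x)\in\Theta\}$, where $\Theta$ is a closed, convex, semialgebraic and $C^2$-cone reducible set, such as a polyhedron or the semidefinite cone. Consider the equation $c\in F(x,y)+N_\Gamma(x)$ with parameter $y\in\mathbb R^s$. Under the metric subregularity constraint qualification (MSCQ), linearization is known to give the graphical derivative of the solution mapping when $\nabla_yF$ is surjective. We remove surjectivity for almost every $c$: if $F\in C^{s+1}$ and $q\in C^{s+2}$, the formula then holds at every solution satisfying MSCQ. The constraints are not perturbed, multipliers need not be unique, and $F,q$ need not be definable. For $s=1$ and almost every $c$, these solutions form disjoint curves without branch points or end points. Under Robinson stability, the statement on curves extends to parameter-dependent constraints, and so does the derivative formula if $\Theta$ is polyhedral.

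**Key Words.** Graphical Derivative, Generalized Equation, Ample Parameterization, Sard Theorem, Solution Path

## 1 Introduction

The graphical derivative of a solution mapping records the directions in which solutions can move with the parameter. It characterizes isolated calmness and the Aubin property [9, 25]. Sensitivity analysis aims to obtain it by solving a linearized problem.

For generalized equations
$$c\in F(x,y)+N_\Gamma(x),\qquad \Gamma:=\{x\in\mathbb R^n\mid q(x)\in\Theta\},\quad y\in\mathbb R^s,\tag{1.1}$$
this takes two steps. The first is to differentiate $N_\Gamma$. Building on Gfrerer and Outrata [14], Chieu and Hien [6] did so under MSCQ alone for polyhedral $\Theta$. The formula was extended to cone reducible sets in [13] and further in [22].

The second step is to show that solutions of the linearized problem are tangent to true solutions. In [6, Theorems 4.1 and 4.6], both this fact and the necessity of the isolated calmness criterion rest on surjectivity of $\nabla_yF$. This is the ample parameterization of Dontchev and Rockafellar [8]. It requires $s\ge n$, so it excludes all one-parameter families in more than one variable.

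Three substitutes are known to us.

- One may assume metric subregularity of the whole mapping $(x,y)\mapsto F(x,y)+N_\Gamma(x)$ [15, 16]; see [3] for recent work on such systems.
- One may perturb the constraints as well as $F$, as in the classical genericity and path-following theories [19, 20, 27]. This changes $\Gamma$ and removes the degeneracy that MSCQ was designed to accommodate.
- If all data are definable in an o-minimal structure, Ioffe's Sard theorem [18] makes the whole mapping metrically regular at all solutions for almost every $c$; see also [11].

For smooth data with fixed constraints, the first and third routes are closed. In Example 4.6, the data are $C^\infty$ and the Mangasarian–Fromovitz condition holds, yet the whole mapping fails to be subregular at some solution for every $c$ in an open half-space.

Our aim is to show that linearization is nevertheless exact for almost every problem. Let $\Theta$ be closed, convex, semialgebraic and $C^2$-cone reducible, and let $F\in C^{s+1}$ and $q\in C^{s+2}$. We prove that, for almost every $c$, the linearized problem gives the graphical derivative *simultaneously at all solutions satisfying MSCQ, for all values of the parameter* (Theorem 4.3). For $s=1$ we also prove that, for almost every $c$, each connected component of these solutions is a curve. Its two half-tangents at every point are the solutions of the linearized problem (Theorem 5.3). This gives a version of the Kojima–Hirabayashi theorem [20] in which the constraints are left untouched.

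Section 2 collects the tools. Section 3 covers the graph of $N_\Gamma$ by smooth manifolds adapted to its tangent cones. Section 4 treats the derivative of the solution mapping, Section 5 the solution paths, and Section 6 moving constraints. Section 7 lists remaining questions.

## 2 Preliminaries

We write $\mathbb B$ for the closed unit ball, $d_\Omega$ for the distance to $\Omega$, and $|\Omega|$ for its Lebesgue outer measure. The symbols $T_\Omega$, $\widehat N_\Omega$ and $N_\Omega$ denote the contingent, regular normal and limiting normal cones [25]. Smooth manifolds are embedded.

**Definition 2.1.** ([25]). The *graphical derivative* of a set-valued mapping $S$ at $(y,x)\in\operatorname{gph}S$ is given by $\operatorname{gph}DS(y|x):=T_{\operatorname{gph}S}(y,x)$. The mapping is *proto-differentiable* there if $d_{\operatorname{gph}S}((y,x)+tp)=o(t)$ as $t\downarrow0$ for every $p$ in this cone. A single-valued mapping $R$ is *semidifferentiable* at $\xi$ if $R(\xi+h)=R(\xi)+R'(h)+o(\|h\|)$ with $R'$ continuous and positively homogeneous.

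**Definition 2.2.** ([4, 13]). (i) A closed convex set $\Theta\subset\mathbb R^m$ is *$C^2$-cone reducible* if, near each $\theta\in\Theta$, it coincides with $\Xi^{-1}(C)$. Here $C$ is a pointed closed convex cone, and $\Xi$ is a $C^2$ mapping with $\Xi(\theta)=0$ and $\nabla\Xi(\theta)$ surjective.

(ii) *MSCQ* holds at $x\in\Gamma$ with constant $\kappa$ if $d_\Gamma(x')\le\kappa\, d_\Theta(q(x'))$ for all $x'$ near $x$.

**Throughout the paper**, $q$ is at least $C^2$, and $\Theta$ is closed, convex, semialgebraic and $C^2$-cone reducible. Polyhedra, second-order cones, semidefinite cones and their products are examples.

Let $\Gamma_0$ be the set of points where MSCQ holds; it is open in $\Gamma$. Put $\mathcal G:=\{(x,x^*)\in\operatorname{gph}N_\Gamma\mid x\in\Gamma_0\}$. For $\zeta=(x,x^*)\in\mathcal G$ and $\theta:=q(x)$, set
$$T(\zeta):=T_{\operatorname{gph}N_\Gamma}(\zeta),\quad K:=T_\Gamma(x)\cap\{x^*\}^\perp,\quad \Lambda:=\{\lambda\in N_\Theta(\theta)\mid\nabla q(x)^T\lambda=x^*\}.$$
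Fix a reduction $\Xi$ at each point of $\Theta$. Every $\lambda\in N_\Theta(\theta)$ equals $\nabla\Xi(\theta)^T\nu$ for a unique $\nu$. Define $\Upsilon_\lambda:=\nabla^2(\nu^T\Xi)(\theta)$ and
$$H_\lambda:=\nabla^2(\lambda^Tq)(x)+\nabla q(x)^T\Upsilon_\lambda\nabla q(x)=\nabla^2\big(\nu^T(\Xi\circ q)\big)(x).$$
Both matrices are linear in $\lambda$. For polyhedral $\Theta$ one can take $\Upsilon_\lambda=0$. Let $\Lambda(v)$ be the set of maximizers of $\langle H_\lambda v,v\rangle$ over $\Lambda$.

**Lemma 2.3.** ([13, Proposition 2.1, Theorem 3.3 and Section 5]; see [6, Theorem 3.2] for polyhedral $\Theta$, and also [22]). *Let MSCQ hold at $x$ with constant $\kappa$, and let $x^*\in N_\Gamma(x)$.*

*(i) One has $T_\Gamma(x)=\nabla q(x)^{-1}T_\Theta(q(x))$ and $N_\Gamma(x)=\widehat N_\Gamma(x)=\nabla q(x)^TN_\Theta(q(x))$. Moreover, $\Lambda$ meets $\kappa\|x^*\|\mathbb B$. This part holds for every closed convex $\Theta$.*

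*(ii) The mapping $N_\Gamma$ is proto-differentiable at $(x,x^*)$, the set $\Lambda(v)$ is nonempty for $v\in K$, and*
$$DN_\Gamma(x|x^*)(v)=\{H_\lambda v\mid\lambda\in\Lambda(v)\}+N_K(v).\tag{2.1}$$

The next lemma is the usual Minty parameterization for prox-regular sets.

**Lemma 2.4.** *For each $(\bar x,\bar x^*)\in\mathcal G$ there are $\alpha>0$ and an open ball $U$ with the following properties.*

*(i) The projection $P$ onto $\Gamma$ is single-valued and Lipschitz on $U$. There $\nabla(\frac12d_\Gamma^2)=I-P$, and $\nabla P$ is symmetric and positive semidefinite almost everywhere.*

*(ii) The chart $\Pi(u):=\big(P(u),\alpha^{-1}(u-P(u))\big)$ maps $U$ homeomorphically onto an open neighborhood of $(\bar x,\bar x^*)$ in $\mathcal G$.*

*(iii) The chart is semidifferentiable at every $u\in U$. Its derivative $\Pi'$ maps $\mathbb R^n$ bijectively onto $T(\Pi(u))$, with inverse $(v,v^*)\mapsto v+\alpha v^*$.*

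**Proof.** Expand the inequality $\langle\lambda,q(x')-q(x)\rangle\le0$, using the bounded multipliers of Lemma 2.3(i). This gives $r,\delta>0$ such that $\Gamma\cap(\bar x+\delta\mathbb B)\subset\Gamma_0$ and
$$\langle x^*,x'-x\rangle\le r\|x^*\|\|x'-x\|^2$$
for $x,x'$ in this set and $x^*\in N_\Gamma(x)$.

Put $\rho:=\min\{\delta/4,1/(4r)\}$. If $\|x-\bar x\|<\delta/2$ and $\|x^*\|<\rho$, the inequality shows that $x$ is the unique projection of $x+x^*$. Adding two such inequalities shows that $x$ depends on $x+x^*$ with Lipschitz constant $2$. Every point of the open ball $U$ of radius $\rho$ about $\bar x$ has this form. Choosing $\alpha\|\bar x^*\|<\rho$ gives (ii).

Since $P$ is a continuous selection of the subdifferential of the convex function $\frac12\|\cdot\|^2-\frac12d_\Gamma^2$, it is its gradient. This gives (i). Finally, $P$ is proto-differentiable by (ii) and Lemma 2.3. Being Lipschitz, it is semidifferentiable [25, Proposition 9.50], and (iii) follows. □

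## 3 Smooth Covering of Normal Cone Mapping

The set where a smooth constraint is active can be an arbitrary closed set, so no stratification of $\mathcal G$ is available. We replace strata by manifolds that need not lie in $\mathcal G$.

For $\zeta\in\mathcal G$, define the subspace
$$\mathcal E(\zeta):=\big\{(w,w^*)\mid w\in K\cap(-K),\ \ w^*-H_\lambda w\in K^\perp\ \text{ for all }\lambda\in\Lambda\big\}.$$
If $W$ is its projection to the first factor, then
$$\dim\mathcal E(\zeta)=n-\big(\dim\operatorname{span}K-\dim W\big)\le n.\tag{3.1}$$

**Lemma 3.1.** *For every $\zeta\in\mathcal G$, one has $T(\zeta)+\mathcal E(\zeta)=T(\zeta)$.*

**Proof.** Let $v\in K$ and $(w,w^*)\in\mathcal E(\zeta)$. Then $N_K(v+w)=N_K(v)=N_K(v)+K^\perp$. Since $2v+w\in K$,
$$\langle H_\lambda(v+w),v+w\rangle=\langle H_\lambda v,v\rangle+\langle w^*,2v+w\rangle\quad\text{for all }\lambda\in\Lambda.$$
Thus $\Lambda(v+w)=\Lambda(v)$, and (2.1) yields $DN_\Gamma(x|x^*)(v+w)=DN_\Gamma(x|x^*)(v)+w^*$. □

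Fix $k\ge1$. For an arbitrary set $X\subset\mathbb R^N$ and $a\in X$, let $Z_X(a)$ be the intersection of the spaces $\ker\nabla g(a)$ over all $C^k$ functions $g$ that are defined near $a$ and vanish on $X$ near $a$.

**Lemma 3.2.** *There is a countable family of $C^k$ manifolds such that each $a\in X$ lies in a member $M$ with $T_M(a)=Z_X(a)$.*

**Proof.** Put $X_d:=\{a\in X\mid\dim Z_X(a)=d\}$. For $a\in X_d$, choose $N-d$ functions as above and an open neighborhood $U_a$ such that they vanish on $X\cap U_a$ and have independent gradients on $U_a$. Their common zero set $M_a$ is a $d$-dimensional manifold containing $X\cap U_a$. For $b\in X_d\cap U_a$, we have $Z_X(b)\subset T_{M_a}(b)$, and the dimensions agree. Countably many sets $U_a$ cover $X_d$. □

The following theorem is the basis of everything below.

**Theorem 3.3.** *Let $q\in C^{k+1}$ with $k\ge1$. There is a countable family of $C^k$ manifolds in $\mathbb R^{2n}$, of dimension at most $n$, such that each $\zeta\in\mathcal G$ lies in a member $M$ with $T_M(\zeta)\subset\mathcal E(\zeta)$.*

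**Proof.** We treat the value and the Jacobian of $q$ as independent variables. For $(\theta,A,x^*)\in\Theta\times\mathbb R^{m\times n}\times\mathbb R^n$, put
$$\Lambda(\theta,A,x^*):=\{\lambda\in N_\Theta(\theta)\mid A^T\lambda=x^*\}.$$
This mapping is semialgebraic and does not involve $q$. By semialgebraic choice [10, Section 4], it has semialgebraic selections $\lambda^0,\dots,\lambda^m$ whose affine hull contains $\Lambda(\theta,A,x^*)$ at every point of its domain. By $C^k$ cell decomposition [10, Section 4], this domain is a finite union of $C^k$ manifolds $Y$ on each of which all the selections are $C^k$.

The mapping $j(x,x^*):=(q(x),\nabla q(x),x^*)$ is $C^k$, and the sets $X:=j^{-1}(Y)$ cover $\mathcal G$. By Lemma 3.2, it suffices to prove
$$Z_X(\zeta)\subset\mathcal E(\zeta)\quad\text{for }\zeta=(x,x^*)\in X\cap\mathcal G.$$
Manifolds of dimension greater than $n$ can then be discarded, by (3.1).

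Let $(w,w^*)\in Z_X(\zeta)$. Composing local equations of $Y$ with $j$ shows that $\nabla j(\zeta)(w,w^*)$ is tangent to $Y$. Choose a two-sided $C^1$ curve $(\theta(t),A(t),x^*(t))$ in $Y$ through $j(\zeta)$ with this velocity. Let $\lambda(t)$ be one of the selections along the curve, and put $\lambda:=\lambda(0)$. Differentiating $A(t)^T\lambda(t)=x^*(t)$ at $t=0$ gives
$$w^*=\nabla^2(\lambda^Tq)(x)w+\nabla q(x)^T\dot\lambda,\qquad\text{while}\quad \dot\theta=\nabla q(x)w.\tag{3.2}$$

The curve $(\theta(t),\lambda(t))$ lies in $\operatorname{gph}N_\Theta$, so both vectors $\pm(\dot\theta,\dot\lambda)$ are tangent to that graph. Apply (2.1) to $\Theta$ itself, with critical cone $K_\Theta:=T_\Theta(q(x))\cap\{\lambda\}^\perp$. We get
$$\pm\dot\theta\in K_\Theta,\qquad \pm(\dot\lambda-\Upsilon_\lambda\dot\theta)\in N_{K_\Theta}(\pm\dot\theta).$$
These normal cones lie in the polar of $K_\Theta$, so $\dot\lambda-\Upsilon_\lambda\dot\theta\in K_\Theta^\perp$.

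By Lemma 2.3(i), $K=\nabla q(x)^{-1}K_\Theta$. Hence $\pm w\in K$, and (3.2) gives
$$w^*-H_\lambda w=\nabla q(x)^T(\dot\lambda-\Upsilon_\lambda\dot\theta)\in K^\perp.$$
This holds for each of the $m+1$ selections. Taking affine combinations proves it for every $\lambda\in\Lambda$. □

**Remark 3.4.** Covering an arbitrary set by smooth manifolds is an idea going back to Morse [23]. Lemma 3.1 is a directional counterpart of [6, Corollary 4.4], where a constant rank assumption makes (2.1) independent of the multiplier. Theorem 3.3 obtains this independence along the covering manifolds without any rank assumption.

## 4 Application to Generalized Equation

Let $s\ge1$ and let $F:\mathbb R^n\times\mathbb R^s\to\mathbb R^n$ be at least $C^1$. Denote the solution set of (1.1) by $S_c(y)$, and put
$$\Sigma_c:=\{(y,x)\in\operatorname{gph}S_c\mid x\in\Gamma_0\}.$$
For $(y,x)\in\Sigma_c$, let $\zeta:=(x,c-F(x,y))$. The linearized solution mapping is
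$$L_{y,x}(z):=\big\{v\mid 0\in\nabla_yF(x,y)z+\nabla_xF(x,y)v+\{H_\lambda v\mid\lambda\in\Lambda(v)\}+N_K(v)\big\}.$$
Passing to the limit in difference quotients gives $DS_c(y|x)(z)\subset L_{y,x}(z)$, as in [6, Theorem 4.1].

We say that $(z,v)$ is *tangent to a branch* if, for every sufficiently small $t_0>0$, there is a compact connected set of triples $(t,y',x')\in[0,t_0]\times\Sigma_c$ that projects onto $[0,t_0]$ and satisfies
$$\|(y',x')-(y,x)-t(z,v)\|\le t\,\varepsilon(t).$$
Here $\varepsilon(t)\to0$ as $t\downarrow0$, and $\varepsilon$ does not depend on $t_0$.

In a chart from Lemma 2.4, define
$$R(u,y):=F(P(u),y)+\alpha^{-1}(u-P(u)).\tag{4.1}$$
The mapping $(u,y)\mapsto(y,P(u))$ identifies $R^{-1}(c)$ with an open subset of $\Sigma_c$. At the point corresponding to $(y,x)$, the mapping $R$ is semidifferentiable, and
$$R'(h,z)=\ell(\Pi'(h),z),\qquad \ell(v,v^*,z):=\nabla_xF(x,y)v+\nabla_yF(x,y)z+v^*.$$

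**Lemma 4.1.** *Suppose $a\mapsto(v_a,v_a^*,z_a)\in T(\zeta)\times\mathbb R^s$ is continuous on a ball $\rho\mathbb B\subset\mathbb R^n$ and satisfies $\ell(v_a,v_a^*,z_a)=a$. Then $(z_0,v_0)$ is tangent to a branch.*

**Proof.** Let $\Pi(u)=\zeta$ and $h_a:=v_a+\alpha v_a^*$, so that $R'(h_a,z_a)=a$. Define $\Psi(0,a):=0$ and
$$\Psi(t,a):=a-t^{-1}\big(R(u+th_a,y+tz_a)-c\big)\quad(t>0).$$
By semidifferentiability, $\Psi(t,\cdot)\to0$ uniformly. Hence $\Psi$ maps $[0,t_0]\times\rho\mathbb B$ continuously into $\rho\mathbb B$ for small $t_0$.

By Browder's theorem [5], the fixed point set $\{(t,a)\mid\Psi(t,a)=a\}$ of such a mapping has a compact connected subset projecting onto $[0,t_0]$. On the fixed point set, $a\to0$ as $t\to0$. The triples $(t,y+tz_a,P(u+th_a))$ therefore form the required branch. □

**Theorem 4.2.** *Let $(y,x)\in\Sigma_c$ and suppose that*
$$\ell\big(\mathcal E(\zeta)\times\mathbb R^s\big)=\mathbb R^n.\tag{4.2}$$
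*Then $S_c$ is proto-differentiable at $(y,x)$, one has $DS_c(y|x)=L_{y,x}$, and every element of $\operatorname{gph}L_{y,x}$ is tangent to a branch.*

**Proof.** Let $v\in L_{y,x}(z)$. There is $v^*$ with $(v,v^*)\in T(\zeta)$ and $\ell(v,v^*,z)=0$. Add to $(v,v^*,z)$ a linear right inverse of the restriction of $\ell$ to $\mathcal E(\zeta)\times\mathbb R^s$. By Lemma 3.1, the resulting mapping satisfies the hypothesis of Lemma 4.1. All three assertions follow. □

Condition (4.2) is a rank condition at the point, and it holds whenever $\nabla_yF$ is surjective. Lineality conditions of this type were used together with metric subregularity in [2]. The use of a fixed point theorem in place of the implicit function theorem follows Halkin [17].

Our first main result says that (4.2) almost never fails anywhere.

**Theorem 4.3.** *Let $F\in C^{s+1}$ and $q\in C^{s+2}$. There is a null set $\mathcal N\subset\mathbb R^n$ such that (4.2) holds for every $c\notin\mathcal N$ and every $(y,x)\in\Sigma_c$. At all these points, $S_c$ is proto-differentiable,*
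$$DS_c(y|x)(z)=L_{y,x}(z)\quad\text{for all }z\in\mathbb R^s,\tag{4.3}$$
*and every solution of the linearized problem is tangent to a branch.*

**Proof.** Apply Theorem 3.3 with $k=s+1$. For each manifold $M$ of the family, consider
$$M\times\mathbb R^s\to\mathbb R^n,\qquad (x,x^*,y)\mapsto F(x,y)+x^*.$$
Sard's theorem [26] states that the critical values of a $C^k$ mapping from a $d$-dimensional manifold to $\mathbb R^n$ form a null set if $k\ge\max\{1,d-n+1\}$. It applies here because $d\le n+s$. Let $\mathcal N$ be the union of these countably many null sets.

Given $c\notin\mathcal N$ and $(y,x)\in\Sigma_c$, choose $M\ni\zeta$ with $T_M(\zeta)\subset\mathcal E(\zeta)$. Since $c$ is a regular value, $\ell(T_M(\zeta)\times\mathbb R^s)=\mathbb R^n$. This proves (4.2), and Theorem 4.2 gives the rest. □

Isolated calmness at $(y,x)$ is equivalent to $DS_c(y|x)(0)=\{0\}$ [9, Theorem 4E.1]. So the sufficient condition of [6, Theorem 4.6] becomes a characterization.

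**Corollary 4.4.** *Under the assumptions of Theorem 4.3, let $c\notin\mathcal N$ and $(y,x)\in\Sigma_c$. Then $S_c$ is isolated calm at $y$ for $x$ if and only if*
$$\big[\,0\in\nabla_xF(x,y)v+H_\lambda v+N_K(v),\ \ \lambda\in\Lambda(v)\,\big]\ \Longrightarrow\ v=0.$$

Lemma 4.1 also applies at a prescribed solution, even if $c$ is exceptional.

**Proposition 4.5.** *Fix $\zeta=(x,x^*)\in\mathcal G$ and $B\in\mathbb R^{n\times n}$. For almost every $D\in\mathbb R^{n\times s}$, equality (4.3) holds for all $z\ne0$ whenever $F\in C^1$, $F(x,y)=c-x^*$ and $\nabla F(x,y)=(B,D)$.*

**Proof.** By (2.1), $T(\zeta)$ is semialgebraic, hence a finite union of smooth manifolds $X$. The mapping $(v,v^*,z,D)\mapsto Bv+Dz+v^*$ is a submersion on $X\times(\mathbb R^s\setminus\{0\})\times\mathbb R^{n\times s}$. By parametric transversality, for almost every $D$, zero is a regular value of $\ell$ on each $X\times(\mathbb R^s\setminus\{0\})$. A local right inverse through any zero satisfies the hypothesis of Lemma 4.1. □

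The next example shows that Theorem 4.3 cannot be obtained through subregularity of the whole mapping.

**Example 4.6.** Let $\chi$ be smooth, supported in $(3/4,3/2)$, and equal to $1$ on $[7/8,9/8]$. Define the $C^\infty$ function
$$g(x_1,x_2):=\sum_{k\ge1}2^{-k^2}\chi(2^kx_2)\sin\big(8^k(x_1-2^{-k}x_2)\big).$$
Let $\Gamma:=\{x\in\mathbb R^3\mid x_3\ge0,\ x_3\ge g(x_1,x_2)\}$ and $F(x,y):=(-x_1,-y,1)$. The Mangasarian–Fromovitz condition holds everywhere.

Fix any $c$ with $\beta:=1-c_3>0$, and put $a:=-c_1$. Then $\bar x:=(a,0,0)$ and $\bar y:=-c_2$ solve (1.1). At this point $K=\mathbb R^2\times\{0\}$ and $H_\lambda=0$, so (4.2) holds.

For large $k$, choose $b\in2^{-k}[15/16,17/16]$ with $8^k(a-2^{-k}b)\in2\pi\mathbb Z$. Put $h:=\beta\,2^{-k^2}8^k$ and $x^k:=(a-2^{-k}h,\ b-h,\ 0)$. Then $g(x_1^k,x_2^k)=0$ and $x^k\to\bar x$. The normal $(0,0,-\beta)$ shows that the distance from $c$ to $F(x^k,\bar y)+N_\Gamma(x^k)$ is at most $2^{-k}h$.

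Suppose a solution $(x,y)$ satisfies $\|x-x^k\|\le h/4$. Then $x_2<b$ and $|x_1-a|<h/2$. Since $8^kh\to0$, the phase
$$\omega:=8^k\big(x_1-a-2^{-k}(x_2-b)\big)$$
satisfies $|\omega|<\pi/3$ for large $k$. If $\lambda\ge0$ is the multiplier of the second constraint, the first equation reads $x_1-a=(\lambda/\beta)h\cos\omega$. Thus $x_1\ge a$, so $\omega>0$ and $g(x_1,x_2)>0$. The first constraint is then inactive, whence $\lambda=\beta$ and $x_1-a\ge h/2$. This is a contradiction.

The ratio of distance to residual is therefore at least $2^k/4$. Hence $F+N_\Gamma$ is not metrically subregular at $(\bar x,\bar y)$ for $c$.

The smoothness of $F$ in Theorem 4.3 cannot be lowered to $C^s$. We use a standard variant of Whitney's example [28].

**Example 4.7.** Let $n=1$ and $\Gamma=\mathbb R$. For $0<r<1/2$, put $E_r:=\{\sum_{j\ge1}e_jr^j\mid e_j\in\{0,1\}\}$. Let $\sigma:=2^{-(s+1)}$ and choose $r<1/2$ with $r^s>\sigma$.

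On each gap of $E_r$, place a rescaled copy of a fixed smooth bump, positive inside the gap, whose integral is the length of the corresponding gap of $E_\sigma$. The bumps of generation $j$ have $C^{s-1}$ norm $O((\sigma r^{-s})^j)$. Integrating their sum and extending to $\mathbb R$ gives a strictly increasing $f\in C^s$ with $f'=0$ on $E_r$ and $f(E_r)=E_\sigma$.

Put $F(x,y):=f(x)+\sum_{i=1}^s2^if(y_i)$. Expansion in base $2^{s+1}$ shows that every $c\in[0,1]$ is attained at a point where $\nabla F=0$. There $\operatorname{gph}L_{y,x}=\mathbb R^{s+1}$. However, no vector with all coordinates positive is tangent to $\operatorname{gph}S_c$. So (4.3) fails at some solution for every $c\in[0,1]$.

## 5 Application to Solution Paths

Let $s=1$. Knowing the tangent cone does not exclude branching, because several branches may share a tangent. Nor does Lipschitz continuity of $R$: a Lipschitz mapping from $\mathbb R^3$ to $\mathbb R^2$ can have branching level sets for a set of values of positive measure [1]. We exclude it by showing that the Jacobians of $P$ converge strongly under rescaling.

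**Lemma 5.1.** *Let $\zeta=(x,x^*)=\Pi(u)$ and $h_0\in\mathbb R^n$. Suppose that either $\dim\mathcal E(\zeta)=n$, or $\dim\mathcal E(\zeta)=n-1$ and $\Pi'(h_0)\notin\mathcal E(\zeta)$. Then $P'$ coincides with a linear mapping $A$ on a closed ball $O$ about $h_0$, and*
$$\nabla P(u+t\,\cdot)\to A\quad\text{in }L^2(O)\ \text{ as }t\downarrow0.$$

**Proof.** *Step 1: the tangent cone near $(v_0,v_0^*):=\Pi'(h_0)$.* Put $E:=\operatorname{span}K$. By (3.1), $W$ has codimension at most one in $E$.

If $W=E$, then $K=E$ and all $H_\lambda$ induce the same form on $E$. Let $\bar H$ be any of them, and put $V:=E$.

Otherwise $W=E\cap\{a\}^\perp$ for some nonzero $a\in E$, and $K$ is either $E$ or a half-space bounded by $W$. The forms induced by the $H_\lambda$ on $E$ differ by multiples of $\langle a,\cdot\rangle^2$. Thus $\Lambda(v)$ is the same for all $v\in K\setminus W$, and its elements induce the same form on $E$. Let $\bar H$ correspond to one of them. Then (2.1) reads $DN_\Gamma(x|x^*)(v)=\bar Hv+N_K(v)$. If $v_0\notin W$, put $V:=E$. If $v_0\in W$, then $v_0^*-\bar Hv_0\in N_K(v_0)\setminus E^\perp$, and we put $V:=W$.

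In every case, $T(\zeta)$ coincides near $(v_0,v_0^*)$ with the subspace $\{(v,\bar Hv+b)\mid v\in V,\ b\in V^\perp\}$. So $P'=A$ on a small ball $O$, where $A$ is linear with range $V$. With $J:=I+\alpha\bar H$,
$$\langle JAe,b\rangle=\langle e,b\rangle\quad\text{for }e\in\mathbb R^n,\ b\in V.\tag{5.1}$$
After shrinking $O$, we also have
$$H_\lambda\text{ and }\bar H\text{ induce the same form on }V\quad\text{for }h\in O,\ \lambda\in\Lambda(Ah).\tag{5.2}$$

*Step 2: limits of multipliers.* Let $g:=\Xi\circ q$, with the reduction at $q(x)$. Since $\Xi$ is a submersion, the system $g\in C$ satisfies MSCQ. By Lemma 2.3(i), there is a constant $\kappa_1$ such that each $(x_1,x_1^*)\in\mathcal G$ near $\zeta$ has a *bounded multiplier*, meaning
$$\nu\in N_C(g(x_1)),\qquad\nabla g(x_1)^T\nu=x_1^*,\qquad\|\nu\|\le\kappa_1.$$
Write $H(x_1,\nu):=\nabla^2(\nu^Tg)(x_1)$. For nearby $x_2\in\Gamma$ and $d:=x_2-x_1$, the inequality $\langle\nu,g(x_2)-g(x_1)\rangle\le0$ gives, uniformly,
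$$\langle x_1^*,d\rangle+\tfrac12\langle H(x_1,\nu)d,d\rangle\le o(\|d\|^2).\tag{5.3}$$
Equality holds if $x_2=x$, because $g(x)=0$ and $\langle\nu,g(x_1)\rangle=0$.

Along a sequence $t\downarrow0$, let $h_t\to h\in O$. Write $\Pi(u+th_t)=\zeta+t(v_t,v_t^*)$, so that $(v_t,v_t^*)\to(v,v^*):=\Pi'(h)$. Suppose bounded multipliers at these points converge to $\nu$. Then $\lambda:=\nabla\Xi(q(x))^T\nu\in\Lambda$, and the equality case of (5.3) gives
$$t^{-1}\langle x^*,v_t\rangle\to\tfrac12\langle H_\lambda v,v\rangle-\langle v^*,v\rangle.$$
On the other hand, integrating the gradient of $\frac12d_\Gamma^2$ from $u$ to $u+th_t$ yields
$$\tfrac{\alpha^2}2\big(\|x^*+tv_t^*\|^2-\|x^*\|^2\big)=t\alpha\langle x^*,h_t\rangle+\tfrac{t^2\alpha}2\langle v^*,h\rangle+o(t^2).$$
Since $h_t=v_t+\alpha v_t^*$, this says that $t^{-1}\langle x^*,v_t\rangle\to-\frac12\langle v^*,v\rangle$. Hence $\langle H_\lambda v,v\rangle=\langle v^*,v\rangle$. By (2.1), the right side is the maximum over $\Lambda$, so $\lambda\in\Lambda(v)$.

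By (5.2) and compactness, the forms induced on $V$ by bounded multipliers at $\Pi(u+th)$ therefore converge to that of $\bar H$, uniformly for $h\in O$.

*Step 3: strong convergence.* The difference quotients of $P$ converge uniformly to $A$ on $O$. Their Jacobians $A_t(h):=\nabla P(u+th)$ are uniformly bounded, so they converge weakly to $A$ in $L^2(O)$. In particular, $A$ is symmetric and positive semidefinite. By (5.1), $J$ is positive definite on $V$.

For $b\in V^\perp$, we have $\|A_tb\|^2\le\|A_t\|\langle A_tb,b\rangle$, and $\int_O\langle A_tb,b\rangle\to0$. Fix $e\in\mathbb R^n$ and let $w_t$ be the projection of $A_te$ onto $V$. By symmetry of $A_t$, it follows that $A_te-w_t\to0$ in $L^2(O)$.

Let $P$ be differentiable at $u_1:=u+th$. Apply (5.3) to $\Pi(u_1)$ and $\Pi(u_1+\delta e)$ in both orders. Add the inequalities, divide by $\delta^2$, and let $\delta\downarrow0$ along a sequence on which the multipliers converge. This gives
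$$\langle e,A_te\rangle\ge\|A_te\|^2+\alpha\big\langle H(P(u_1),\nu)A_te,A_te\big\rangle,$$
where $\nu$ is the average of two bounded multipliers at $\Pi(u_1)$ and so is itself one. By Step 2,
$$\int_O\langle Jw_t,w_t\rangle\le\int_O\langle e,w_t\rangle+o(1).$$
Using (5.1) and weak convergence, we obtain
$$\int_O\langle J(w_t-Ae),w_t-Ae\rangle\le\int_O\langle e,Ae-w_t\rangle+o(1)\to0.$$
Thus $A_te\to Ae$ in $L^2(O)$. □

For the next lemma, let $R$ be any locally Lipschitz mapping from an open subset of $\mathbb R^{n+1}$ to $\mathbb R^n$. Call a point $\xi$ *simple* if:

- $R$ is semidifferentiable at $\xi$, and the zero set of $R'$ consists of exactly two rays;
- near each nonzero point of these rays, $R'$ is a surjective linear mapping, and $\nabla R(\xi+t\,\cdot)$ converges to it in measure as $t\downarrow0$.

**Lemma 5.2.** *For almost every $c$, each simple point of $R^{-1}(c)$ has arbitrarily small neighborhoods in $R^{-1}(c)$ with at most two relative boundary points.*

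**Proof.** Let $\xi$ be simple, with rays $\mathbb R_+p$ and $\mathbb R_+p'$. Choose a linear functional $\tau$ with rational coefficients such that $\tau(p)>0>\tau(p')$, and scale $p$ so that $\tau(p)=1$. The derivative of $\Phi:=(R,\tau)$ vanishes only at zero. Hence there are $\kappa>0$ and an open ball $B\ni\xi$ with rational center and radius such that
$$\|\xi'-\xi\|\le\kappa\|\Phi(\xi')-\Phi(\xi)\|\quad\text{for }\xi'\in B.\tag{5.4}$$
Let $N(c,r)$ be the number of points of $B$ at which $\Phi=(c,r)$. The set $\mathcal M:=\{N\ge2\}$ is measurable [12, Section 3.3] and depends only on $\tau$ and $B$.

*Step 1: a density estimate.* For small rational $\eta\in(0,1)$, put $Q:=\eta\mathbb B\times[1,1+\eta]$ and $Q_t(\xi):=\Phi(\xi)+tQ$. We claim that
$$|\mathcal M\cap Q_t(\xi)|\,/\,|Q_t(\xi)|\to0\quad\text{as }t\downarrow0.\tag{5.5}$$
Near $p$, the derivative $\Phi'$ is an invertible linear mapping $\hat A$. Moreover, $p$ is the only preimage of $(0,1)$ under $\Phi'$. So, for small $\eta$, the set $(\Phi')^{-1}(Q)$ equals $\hat A^{-1}Q$ and lies in the neighborhood where the Jacobians converge.

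Put $\Phi_t(h):=t^{-1}(\Phi(\xi+th)-\Phi(\xi))$ and $N_t(b):=N(\Phi(\xi)+tb)$. Uniform convergence of $\Phi_t$ and Brouwer's theorem give $N_t\ge1$ on $Q$ for small $t$. By (5.4), the rescaled points counted by $N_t$ on $Q$ are bounded. Hence they eventually lie in any given small neighborhood $O'$ of $\hat A^{-1}Q$. The area formula [12] gives
$$\int_QN_t\le\int_{O'}|\det\nabla\Phi_t|\to|\det\hat A|\,|O'|.$$
Shrinking $O'$, we get $\int_Q(N_t-1)\to0$, which proves (5.5).

*Step 2: branch points have a null image.* Call $\xi$ *bad* if there is a rational $r_0>\tau(\xi)$ with
$$\{R(\xi)\}\times(\tau(\xi),r_0)\subset\mathcal M.$$
By (5.5), the bad points are covered by countably many sets $X$ on each of which $\tau,B,\eta,r_0$ and an integer $j$ are fixed and
$$\tau(\xi)+2/j<r_0,\qquad |\mathcal M\cap Q_t(\xi)|\le2^{-n-2}|Q_t(\xi)|\quad\text{for }0<t\le1/j.\tag{5.6}$$

Suppose $|R(X)|>0$. By the Lebesgue density theorem for outer measure, there are $t\le1/j$ and a ball $B'\subset\mathbb R^n$ of radius $\eta t/2$ with $|R(X)\cap B'|\ge|B'|/2$. Choose $\xi_0\in X\cap R^{-1}(B')$ such that $\tau(\xi_0)+t$ exceeds the supremum of $\tau$ on this set. Then
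$$\big(R(X)\cap B'\big)\times\big[\tau(\xi_0)+t,\ \tau(\xi_0)+(1+\eta)t\big]\subset\mathcal M\cap Q_t(\xi_0).$$
The left side has outer measure at least $2^{-n-1}|Q_t(\xi_0)|$, contradicting (5.6). So the bad points have a null image. The same argument applies with $p'$ and $-\tau$.

*Step 3: conclusion.* Let $c=R(\xi)$ avoid both null sets. There are $r_-<\tau(\xi)<r_+$, arbitrarily close to $\tau(\xi)$, with $N(c,r_\pm)\le1$. By (5.4), the sets $\{\xi'\in B\cap R^{-1}(c)\mid r_-<\tau(\xi')<r_+\}$ are the required neighborhoods. □

We can now prove our second main result.

**Theorem 5.3.** *Let $s=1$, $F\in C^2$ and $q\in C^3$. For almost every $c$, each connected component of $\Sigma_c$ is homeomorphic to a line or a circle. At each of its points $(y,x)$, the cone $\operatorname{gph}L_{y,x}$ consists of exactly two rays, and these are the half-tangents of the curve.*

**Proof.** Cover $\mathcal G$ by countably many charts. Let $c$ avoid $\mathcal N$ and the null sets given by Lemma 5.2 for the corresponding mappings (4.1).

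We first check that each point of $R^{-1}(c)$ is simple. By (4.2), $\dim\mathcal E(\zeta)\ge n-1$. Put $\mathcal H:=\{w+\alpha w^*\mid(w,w^*)\in\mathcal E(\zeta)\}$. By Lemmas 2.4 and 3.1, this subspace has the same dimension as $\mathcal E(\zeta)$, the mapping $\Pi'$ is linear on it, and $\Pi'(h+h')=\Pi'(h)+\Pi'(h')$ for $h'\in\mathcal H$.

If $\mathcal H=\mathbb R^n$, then $R'$ is linear and surjective, and its kernel is a line. Otherwise, $R'$ is linear on each half-space bounded by $\mathcal H\times\mathbb R$, and it is bijective on this hyperplane by (4.2). So it has exactly one ray of zeros in each open half-space. In both cases, Lemma 5.1 and (4.1) give convergence of the Jacobians near the rays. The two rays correspond to the two rays of $\operatorname{gph}L_{y,x}$.

It follows that every point of $\Sigma_c$ has arbitrarily small neighborhoods with at most two boundary points. This has two consequences. First, $\Sigma_c$ contains no triod, that is, no three arcs meeting only at a common end point. Second, every connected subset $X$ of $\Sigma_c$ is locally connected. Indeed, if $X$ is not a singleton, each nonempty clopen part of a small closed neighborhood in $X$ must meet its boundary, so the neighborhood has at most two components. Recall also that connected open subsets of a locally compact, locally connected metric space are arcwise connected [21, §50].

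Fix $(y,x)\in\Sigma_c$. Theorem 4.2 provides a branch for each of the two rays. For small $t_0$, their images in $\Sigma_c$ are continua meeting only at $(y,x)$. Each contains an arc starting at this point and tangent to its ray. Their union $I$ is an arc with $(y,x)$ in its interior.

The component $X$ of this point is closed in $\Sigma_c$, hence locally compact and locally arcwise connected. If points of $X\setminus I$ approached $(y,x)$, a short arc joining one of them to $I$ would create a triod. Thus $I$ is a neighborhood of $(y,x)$ in $X$. So $X$ is a connected one-dimensional topological manifold without boundary. □

This yields a probability-one homotopy in the sense of [7] for degenerate constraints.

**Corollary 5.4.** *Let $q\in C^3$, let $\Gamma=\Gamma_0$ be nonempty, compact and convex, and let $f:\mathbb R^n\to\mathbb R^n$ be $C^2$. For almost every $c$, the solutions of*
$$c\in x+yf(x)+N_\Gamma(x),\qquad y\ge0,$$
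*that are connected to $(0,P(c))$ form one unbranched path, along which $y\to\infty$. Every cluster point of $x$ as $y\to\infty$ solves $0\in f(x)+N_\Gamma(x)$.*

**Proof.** For small $|y|$, the equation $x=P(c-yf(x))$ has a unique solution by the contraction principle, and it is continuous in $y$. Allow all $y\in\mathbb R$. The point $(0,P(c))$ separates its component into the parts with $y>0$ and $y<0$. So this component is a closed set homeomorphic to a line. Its positive half leaves every compact set, which forces $y\to\infty$. Finally, pass to the limit in $(c-x)/y-f(x)\in N_\Gamma(x)$. □

## 6 Application to Moving Constraint Set

Now let $q$ depend on $(x,y)$. Put $\Gamma(y):=\{x\mid q(x,y)\in\Theta\}$, $\Omega:=q^{-1}(\Theta)$, and
$$S_c(y):=\{x\mid c\in F(x,y)+N_{\Gamma(y)}(x)\}.$$
For $F=\nabla_xf$, this is the stationary point mapping of the problem of minimizing $f(x,y)-\langle c,x\rangle$ over $\Gamma(y)$.

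*Robinson stability* holds at a point of $\Omega$ if $d_{\Gamma(y)}(x)\le\kappa\, d_\Theta(q(x,y))$ for some $\kappa$ and all nearby $(x,y)$ [13]. It follows from Robinson's constraint qualification, and in particular from the Mangasarian–Fromovitz condition.

**Theorem 6.1.** *Let $F\in C^{s+1}$ and $q\in C^{s+2}$, and let Robinson stability hold at every point of $\Omega$. For almost every $c$, the following assertions hold.*

*(i) If $\Theta$ is polyhedral, then $S_c$ is proto-differentiable at every point $(y,x)$ of its graph. With $x^*:=c-F(x,y)$, one has $v\in DS_c(y|x)(z)$ if and only if there are $y^*,z^*\in\mathbb R^s$ such that $(x^*,y^*)\in N_\Omega(x,y)$ and*
$$\big(-\nabla F(x,y)(v,z),\,z^*\big)\in DN_\Omega\big((x,y)\,|\,(x^*,y^*)\big)(v,z).\tag{6.1}$$
*The right side is given by (2.1).*

*(ii) If $s=1$, each connected component of $\operatorname{gph}S_c$ is homeomorphic to a line or a circle.*

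**Proof.** Robinson stability gives MSCQ for $\Omega$, and for the sets $\Gamma(y)$ with locally uniform constants. By Lemma 2.3(i), $\operatorname{gph}S_c$ is the image of
$$\widehat\Sigma_c:=\{(y^*,x,y)\mid(c,0)\in(F(x,y),-y^*)+N_\Omega(x,y)\}$$
under $\pi(y^*,x,y):=(y,x)$.

The equation defining $\widehat\Sigma_c$ has the form (1.1), with fixed set $\Omega$ and $s$-dimensional parameter $y^*$. Note that it is never amply parameterized. Theorem 4.3, and Theorem 5.3 when $s=1$, apply for almost every right-hand side $(c,c')$. Changing $c'$ only translates $y^*$. By Fubini's theorem, their conclusions hold for $\widehat\Sigma_c$ for almost every $c$.

(i) Condition (6.1) is the linearization of the lifted equation. Projecting its branches shows that each solution $(z,v)$ of (6.1) satisfies $d_{\operatorname{gph}S_c}((y,x)+t(z,v))=o(t)$.

For the converse, we argue as in [6, 13]. Let $\xi:=(x,y)$, and let $\xi_k=\xi+t_kp_k$ be solutions with $t_k\downarrow0$ and $p_k\to p=(v,z)$. Along a subsequence, $N_\Theta(q(\xi_k))$ is a fixed polyhedral cone $C_0\subset N_\Theta(q(\xi))$, and there are multipliers $\lambda_k\to\lambda$ in $C_0$ with $\nabla_xq(\xi_k)^T\lambda_k=c-F(\xi_k)$. Hence
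$$t_k^{-1}\nabla_xq(\xi)^T(\lambda_k-\lambda)\to-\nabla F(\xi)p-\nabla\big(\nabla_xq(\cdot)^T\lambda\big)(\xi)p.$$
The left side lies in the closed cone $\nabla_xq(\xi)^TT_{C_0}(\lambda)$. So the limit equals $\nabla_xq(\xi)^T\mu$ for some $\mu\in T_{C_0}(\lambda)$. For large $k$, we have $\lambda+t_k\mu\in C_0$, and thus
$$\nabla q(\xi_k)^T(\lambda+t_k\mu)\in N_\Omega(\xi_k).$$
Taking difference quotients gives (6.1) with $y^*:=\nabla_yq(\xi)^T\lambda$.

(ii) By Robinson stability, a displacement $ty^*$ of $y$ can be accompanied by a feasible displacement of $x$ of length at most $\kappa't\|y^*\|$, with $\kappa'$ locally uniform. Testing a regular normal $(x^*,y^*)$ to $\Omega$ against this displacement gives $\|y^*\|\le\kappa'\|x^*\|$. So $\pi:\widehat\Sigma_c\to\operatorname{gph}S_c$ is proper, and its fibers are points or segments. Consequently, the components of $\operatorname{gph}S_c$ are the images of the components of $\widehat\Sigma_c$.

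Each of the latter is a line or a circle, so only countably many of its fibers are nondegenerate. A given fiber therefore lies in the interior of an arc $I$ whose end points are one-point fibers. The interior of $I$ is a union of fibers, so its image is open in the corresponding component. A nondegenerate image of an arc under a continuous mapping with connected fibers is an arc [24, Chapter VIII]. Thus $\pi(I)$ is an arc, and the image of the given fiber separates it. This point therefore has a neighborhood homeomorphic to an open interval. □

## 7 Concluding Remarks

For $F\in C^{s+1}$, $q\in C^{s+2}$ and the class of sets $\Theta$ considered here, the surjectivity assumption in [6, Theorems 4.1 and 4.6] can be dropped for almost every fixed right-hand side. With one parameter, the linearized problem then describes actual solution curves wherever MSCQ holds.

Some questions remain. We have not shown that $q\in C^{s+2}$ is optimal, although the smoothness of $F$ cannot be lowered to $C^s$. Theorems 5.3 and 6.1(ii) concern individual components and do not assert that these are isolated from one another. For moving constraints, we proved the derivative formula only for polyhedral $\Theta$, and the semidefinite case remains to be settled.
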